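# Conditional Independence Tests, Predictive Baselines, and the Price of Turning One into the Other

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive test of conditional independence rejects when a predictor of $Y$ from $(X,Z)$ outperforms a baseline that sees only $Z$. Its weak point is the baseline: if this is learnt poorly, true null hypotheses are rejected. Valid baselines have so far been obtained from specific assumptions on the law of $Y$ or of $X$ given $Z$.

We show that a valid baseline can be learnt whenever any valid test detects the same effects. Fix a predictor, a bounded convex loss, and an arbitrary null hypothesis whose laws are within relative entropy $H\ge1$ of a reference. Suppose some test on $n$ observations is valid and detects every law under which the predictor beats all baselines by more than $\Delta$. Using this test as a black box, we learn from $O(n^2H)$ observations a baseline that, under the null, is within $\Delta+n^{-1/2}$ of the predictor. If $(X,Y)$ takes $k$ values, $H$ is of order $\log k$, and the reduction runs in time polynomial in $n$ and $k$.

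The order $n^2H$ is optimal in both parameters simultaneously, and without a bound on $H$ the conclusion fails at every sample size. As a consequence, for a known law of $Z$, such a null hypothesis is testable exactly when, at each accuracy, finitely many baselines match the predictor on it. This can happen although neither regression on $Z$ is learnable.

## 1. Introduction

### 1.1 Setting: the baseline problem

Burkart and Király [5] proposed to test $X\perp Y\mid Z$ by model comparison. One fits a predictor $f(X,Z)$ and a baseline $g(Z)$, and rejects if $f$ has significantly smaller loss on held-out data. Their Theorem 4 justifies this when $g$ is the best possible predictor from $Z$. In practice $g$ is learnt. They point out that this can make the test liberal, and they leave the correction open (Sections 3.5 and 3.6 of [5]).

To see the difficulty, let $X$ and $Y$ both equal a complicated function of $Z$. Conditional independence holds and $X$ predicts $Y$ perfectly, yet a learnt baseline may do no better than chance.

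Every useful test must restrict the null hypothesis [18]. The natural questions are therefore comparative:

- **Universality.** Suppose a null hypothesis can be tested by kernels, binning, permutations, or any other method. Can it then be tested by comparison with a learnt baseline?
- **Cost.** If so, how much more data and computation does this take?

### 1.2 From tests to baselines

We answer both questions by extracting the baseline from the competing test. The learner maintains a simulator of $(X,Y)$ given $Z$, and shows simulated data to the test.

If the test rejects the simulated data, it distinguishes them from the real data, and this can be used to improve the simulator. If the test accepts, some baseline matches $f$ on the simulated data. That baseline either matches $f$ on the real data too, or its failure again shows how to improve the simulator. The room for improvement is limited, so a good baseline is eventually found.

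### 1.3 Principal contributions

- **A universal reduction** (Theorem 1). A test on $n$ observations yields a baseline learner on $O(n^2H)$ observations. No function class, smoothness, or knowledge of the law of $Z$ is assumed. The detectable effect size is preserved up to an arbitrarily small additive term.
- **A version within a model** (Theorem 2). If the law of $Z$ is known, the test only needs power inside a convex model containing the null.
- **A characterization of testable nulls** (Theorem 3 and Corollary 4.2), through a covering quantity for baselines.
- **A matching lower bound** (Theorem 4). For some nulls, every baseline learner needs order $n^2H$ observations although $n$ suffice for testing.

### 1.4 Paper overview

Section 2 reviews earlier work. Section 3 proves the reduction, Section 4 derives the characterization, and Section 5 proves optimality. Section 6 discusses the scope of the results.

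## 2. Conditional independence testing

### 2.1 The state of the art

**Hardness and restricted models.** Shah and Peters [18] showed that no test valid on all absolutely continuous nulls has non-trivial power. Sutherland [19] ruled out pointwise valid tests that are consistent against all alternatives, and Boeken et al. [4] gave topological criteria for testability. Minimax rates are known for discrete and smooth models [7, 16]. For kernel tests, He et al. [14] trace the difficulty to the estimation of conditional mean embeddings.

**Predictive tests.** When the law of $X$ given $Z$ is known [6], a valid comparison is obtained by resampling $X$ [20, 24]. Another line of work assumes that the regressions converge fast enough [9, 25]. For two-sample and goodness-of-fit problems, Gerber, Han and Polyanskiy [12] proved that classifier-based tests are nearly minimax optimal over several particular classes.

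**From testing to learning: precursors.** The closest results come from computational learning theory. Vadhan [22] and Kothari and Livni [15] convert algorithms that distinguish structured labels from random labels into learners for Boolean classes, with polynomial overhead. Dwork and Tankala [11] build simulators that fool a given sample-based property tester, and use them to describe the efficiently testable properties of Boolean functions. An overhead polynomial in $n$ and the logarithm of the domain size also appears in the comparison of adaptive and oblivious adversaries by Blanc and Valiant [3].

Our proof uses several ideas from that literature:

- Iterative improvement of a simulator is the method of Trevisan, Tulsiani and Vadhan [21], and of outcome indistinguishability [10].
- Auditing a simulator by the loss of its own optimal decision is due to Gopalan et al. [13].
- Lemma 3.4 is a logarithmic form of Yao's hybrid argument [26], evaluated by random playouts as in [17].
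- Relative entropy potentials and projections are used in a similar way by Vadhan and Zheng [23].

### 2.2 Issues in current methodology

The statistical results above give sufficient conditions for particular baselines. They do not say whether model comparison can handle every null that another method can handle. To our knowledge, neither this universality nor its cost has been established.

The cost requires some care. The usual hybrid argument gives an advantage of order $1/n$ per round. This leads to order $n^2$ rounds and, with a fresh sample in each, to $n^3$ observations. We need only order $nH$ rounds that consume labelled data, and Section 5 shows that the resulting sample size cannot be improved.

## 3. Predictive baselines from arbitrary tests

### 3.1 Mathematical setting

The variables $X,Y,Z$ take values in standard Borel spaces. Write $W=(X,Y)$ and $O=(Z,W)$. The *design* of a law $P$ of $O$ is its $Z$-marginal $\mu$. A *simulator* is a Markov kernel $\nu(dw\mid z)$, and $\mu\nu$ is the corresponding joint law. We write $P\phi=\int\phi\,dP$, $D$ for relative entropy, and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. Logarithms are natural, and $C$ denotes universal constants.

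Predictions lie in a compact convex set $\mathcal A\subset\mathbb R^q$. The loss $L(a,y)\in[0,1]$ is measurable. It is convex and Lipschitz in $a$, uniformly in $y$. After rescaling, this covers the Brier loss, the misclassification loss of randomized predictions, and the squared and quantile losses for bounded labels.

Fix a predictor $f(x,z)\in\mathcal A$. If it was fitted on separate data, we condition on those data. A *baseline* is a measurable function $g(z)\in\mathcal A$, and its loss residual is
$$\ell_g(z,x,y)=L(g(z),y)-L(f(x,z),y)\in[-1,1].$$

**Definition 3.1.** The *deficit* of $g$ under $P$ is $P\ell_g$. The *gain* of $P$ is $\Gamma(P)=\inf_gP\ell_g$.

A *test* on $n$ observations is a measurable function $T(o_1,\dots,o_n)\in[0,1]$, giving the probability of rejection. Put $\pi(P)=P^{\otimes n}T$. The test

1. is *valid* on a set $\mathcal P_0$ if $\pi(P)\le1/3$ for all $P\in\mathcal P_0$;
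2. has *resolution* $\Delta$ on a set $\mathcal Q$ if $\pi(Q)\ge2/3$ for all $Q\in\mathcal Q$ with $\Gamma(Q)>\Delta$.

Any other fixed gap between size and power reduces to this one by a constant number of repetitions.

Each simulator has a *Bayes baseline*, a measurable selection
$$g_\nu(z)\in\operatorname*{argmin}_{a\in\mathcal A}\int L(a,y)\,\nu(dx,dy\mid z).$$
It does not depend on the design, and $\Gamma(\mu\nu)=(\mu\nu)\ell_{g_\nu}$ for every $\mu$.

**Lemma 3.2.** *If $X\perp Y\mid Z$ under $P$, then $\Gamma(P)\le0$. For all laws, $|\Gamma(P)-\Gamma(Q)|\le2\,\mathrm{TV}(P,Q)$.*

*Proof.* Under conditional independence, the law of $Y$ given $(X,Z)$ equals its law given $Z$. The Bayes baseline therefore has conditional expected loss at most that of $f$. The second claim follows from $|\ell_g|\le1$. ∎

In minimax testing one usually asks for power against the laws of a model that are more than $\tau$ from conditional independence in total variation. By Lemma 3.2, such a test has resolution $2\tau$ on that model, for every $f$ and $L$.

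### 3.2 Testing through a learnt baseline

A *predictive test with margin $\gamma$* learns a baseline $\hat g$ from training data. It then rejects if the average of $\ell_{\hat g}$ over $M$ held-out observations exceeds $\gamma$. Learners may be randomized. We begin with the easy direction.

**Proposition 3.3.** *Suppose that, under each $P\in\mathcal P_0$, a learner has deficit at most $r$ with probability at least $1-\delta$. Take margin $r+\epsilon$ and $M=\lceil2\epsilon^{-2}\log(1/\delta)\rceil$. The predictive test then has size at most $2\delta$ on $\mathcal P_0$, and power at least $1-\delta$ against every law with gain above $r+2\epsilon$.*

*Proof.* Condition on $\hat g$. By Hoeffding's inequality, the held-out average deviates from the deficit by $\epsilon$ or more in a given direction with probability at most $\delta$. This gives the size. It also gives the power, since every baseline has deficit at least $\Gamma(Q)$ under $Q$. ∎

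### 3.3 Two ways to improve a simulator

The first update uses the test and one block $O_1,\dots,O_n$ of independent observations from $P$. Given a simulator $\nu$, draw $I$ uniformly from $\{1,\dots,n\}$. Put $s=(200n)^2$, and draw $W_j^{r}\sim\nu(\cdot\mid Z_j)$ independently for $j\le n$ and $r\le s$. Define
$$m(z,w)=2-\frac1s\sum_{r=1}^sT\big(O_1,\dots,O_{I-1},(z,w),(Z_{I+1},W_{I+1}^{r}),\dots,(Z_n,W_n^{r})\big),$$
$$\bar m(z)=\int m(z,w)\,\nu(dw\mid z),\qquad u(z,w)=\frac78+\frac{m(z,w)}{8\,\bar m(z)}.$$
Since $1\le m\le2$, we have $15/16\le u\le9/8$. Also $\int u(z,w)\,\nu(dw\mid z)=1$ for every $z$. A **test step** replaces $\nu$ by the simulator $u\nu$.

**Lemma 3.4.** *Let $P$ have design $\mu$. If $\pi(P)\le1/3$ and $\pi(\mu\nu)\ge1/2$, then*
$$\mathbb E\exp(-P\log u)\le\exp\Big(-\frac1{160n}\Big).$$

*Proof.* For $0\le i\le n$, let
$$M_i=2-\mathbb E\big[T\big(O_1,\dots,O_i,(Z_{i+1},W^1_{i+1}),\dots,(Z_n,W^1_n)\big)\,\big|\,O_1,\dots,O_n\big].$$
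The inequality $\log(2-t)\ge(1-t)\log2$ on $[0,1]$ gives $\mathbb E\log M_n\ge\frac23\log2$. Jensen's inequality gives $\mathbb E\log M_0\le\log(2-\pi(\mu\nu))\le\log\frac32$.

Condition on the block and on $I=i$. Then $m(O_i)$ and $\bar m(Z_i)$ are each an average of $s$ independent variables in $[1,2]$, with means $M_i$ and $M_{i-1}$ respectively. Each has mean absolute error at most $1/(2\sqrt s)$.

Put $\xi=m(O_I)/\bar m(Z_I)-1\in[-\frac12,1]$. The logarithm is 1-Lipschitz on $[1,2]$, so averaging over $i$ and telescoping gives
$$\mathbb E\log(1+\xi)\ge\frac{\mathbb E\log M_n-\mathbb E\log M_0}{n}-\frac1{\sqrt s}\ge\frac{\frac23\log2-\log\frac32-\frac1{200}}n\ge\frac1{20n}.$$
On $[-\frac12,1]$ we have $\log(1+\xi)\le\xi-\xi^2/4$. Hence
$$\frac1{u(O_I)}=\frac1{1+\xi/8}\le1-\frac\xi8+\frac{\xi^2}{32}\le1-\frac18\log(1+\xi).$$
Given $I=i$, the function $u$ is independent of $O_i$. Therefore
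$$\mathbb E\,P(1/u)=\mathbb E[1/u(O_I)]\le1-\frac1{160n}.$$
Finally, $\exp(-P\log u)\le P(1/u)$ by Jensen's inequality. ∎

The second update uses no data. A **loss step** of size $\epsilon$ takes $g=g_\nu$ and replaces $\nu$ by
$$\nu'(dw\mid z)=\frac{e^{\epsilon\ell_g(z,w)}\,\nu(dw\mid z)}{\int e^{\epsilon\ell_g(z,w')}\,\nu(dw'\mid z)}.$$

**Lemma 3.5.** *If $P$ has design $\mu$ and $D(P\|\mu\nu)<\infty$, then*
$$D(P\|\mu\nu)-D(P\|\mu\nu')\ge\epsilon\big(P\ell_g-\Gamma(\mu\nu)-\epsilon/2\big).$$

*Proof.* The left side equals
$$\epsilon P\ell_g-\int\log\Big(\int e^{\epsilon\ell_g(z,w)}\,\nu(dw\mid z)\Big)\mu(dz).$$
By Hoeffding's lemma, the last integral is at most $\epsilon(\mu\nu)\ell_g+\epsilon^2/2$. Since $g$ is the Bayes baseline, $(\mu\nu)\ell_g=\Gamma(\mu\nu)$. ∎

### 3.4 Testability equals learnability of a baseline

Fix a reference simulator $\nu_0$ and numbers $H\ge0$, $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$. Set
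$$\Lambda=H+\log\frac2\delta,\qquad K=\lceil160n\Lambda\rceil+1,\qquad J=\Big\lceil\frac{2\Lambda}{\epsilon^2}\Big\rceil,\qquad B=\Big\lceil72\log\Big(\frac4\delta\binom{J+K}K\Big)\Big\rceil.$$

The learner receives $K$ labelled blocks of $n$ observations each. It also receives a separate *pool* of $B$ blocks, each containing $n$ observations of $Z$ alone.

Attach an independent uniform random seed to every pool point. For a simulator $\nu$, use the seeds to complete the pool with draws from $\nu$. Let $\hat\pi(\nu)$ be the average of $T$ over the $B$ completed blocks.

> **Algorithm 1: baseline extraction**
>
> 1. Start with $\nu=\nu_0$.
> 2. While fewer than $K$ test steps and fewer than $J$ loss steps have been taken:
>    - if $\hat\pi(\nu)\ge7/12$, take a test step with the next labelled block;
>    - otherwise, record $g_\nu$ and take a loss step of size $\epsilon$.
> 3. Return the average $\hat g$ of the recorded baselines, or any baseline if none was recorded.

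**Theorem 1.** *Algorithm 1 uses at most*
$$C\,n^2\Big(H+\log\frac2\delta\Big)\log\Big(2+\frac1{n\epsilon^2}\Big)$$
*observations, of which at most $Cn^2\Lambda$ are labelled. Let $P$ be any law, with design $\mu$, and suppose that*

1. *$D(P\|\mu\nu_0)\le H$;*
2. *$\pi(P)\le1/3$;*
3. *$T$ has resolution $\Delta$ on the laws with design $\mu$.*

*Then, on data from $P$, the output satisfies $P\ell_{\hat g}\le\Delta+\epsilon$ with probability at least $1-\delta$.*

The algorithm is given neither $\mu$, nor $\Delta$, nor any description of the null hypothesis. If $W$ takes $k$ values, condition 1 holds for every law, with $\nu_0$ uniform and $H=\log k$. For continuous variables it holds with $H=\log k$ whenever the conditional density of $W$ relative to $\nu_0$ is at most $k$.

*Proof.* We have $K\le Cn\Lambda$ and $J/K\le1/(n\epsilon^2)$. Together with $\log\binom{J+K}K\le K\log(e(1+J/K))$, these give the stated bound on the sample size $n(K+B)$.

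*Step 1: the pool can be reused.* Condition on the labelled blocks and on the seeds that generate the random draws in their test steps. Each possible simulator is then determined by a word in the two letters "test" and "loss", and does not depend on the pool. The number of words at which the algorithm can evaluate $\hat\pi$ is at most
$$\sum_{a<K}\sum_{b<J}\binom{a+b}a=\binom{J+K}K-1.$$
For each word, $\hat\pi(\nu)$ is an average of $B$ independent variables in $[0,1]$ with mean $\pi(\mu\nu)$. Its error exceeds $1/12$ with probability at most $2e^{-B/72}$. By a union bound, with probability at least $1-\delta/2$, all these errors are at most $1/12$.

On this event, every test step is taken at a simulator with $\pi(\mu\nu)\ge1/2$. Every loss step is taken at a simulator with $\pi(\mu\nu)<2/3$, and therefore with $\Gamma(\mu\nu)\le\Delta$ by condition 3.

*Step 2: test steps make progress.* Let $\mathcal F_i$ be generated by the pool and the first $i$ labelled blocks, together with their seeds. Whether an $i$-th test step occurs, and the simulator at which it occurs, are $\mathcal F_{i-1}$-measurable.

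If that step occurs at a simulator with $\pi(\mu\nu)\ge1/2$, put $G_i=P\log u_i-1/(160n)$, where $u_i$ is its multiplier. Otherwise put $G_i=0$. Lemma 3.4 gives $\mathbb E[e^{-G_i}\mid\mathcal F_{i-1}]\le1$. Iterating and applying Markov's inequality, we get $\sum_{i\le K}G_i\ge-\log(2/\delta)$ with probability at least $1-\delta/2$.

From now on, assume that both events hold. If the algorithm takes $t$ test steps in total, then
$$\sum_{i\le t}P\log u_i\ge\frac t{160n}-\log\frac2\delta.\tag{1}$$

*Step 3: progress is limited.* The quantity $D(P\|\mu\nu)$ starts at a value at most $H$ and is always non-negative. The $i$-th test step subtracts exactly $P\log u_i$ from it. By Lemma 3.5 and Step 1, a loss step that records $g$ subtracts at least $\epsilon(P\ell_g-\Delta-\epsilon/2)$.

Let $g_1,\dots,g_j$ be the recorded baselines. Summing over all steps and using (1),
$$\epsilon\sum_{i\le j}\Big(P\ell_{g_i}-\Delta-\frac\epsilon2\Big)\le\Lambda-\frac t{160n}.\tag{2}$$
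At termination, $t=K$ or $j=J$.

- If $t=K$, the right side of (2) is negative. Hence $j\ge1$, and the average recorded deficit is below $\Delta+\epsilon/2$.
- If $j=J$, the average recorded deficit is at most $\Delta+\epsilon/2+\Lambda/(\epsilon J)\le\Delta+\epsilon$.

By convexity of the loss, $P\ell_{\hat g}$ is at most the average recorded deficit. ∎

**Corollary 3.6 (universality).** *Let $\mathcal P_0$ be any null hypothesis whose laws satisfy condition 1. Suppose a test on $n$ observations is valid on $\mathcal P_0$ and has resolution $\Delta$ on the laws whose designs occur in $\mathcal P_0$.*

*Use Algorithm 1 as the baseline learner, with margin $\Delta+2\epsilon$ and $\lceil2\epsilon^{-2}\log(1/\delta)\rceil$ held-out observations. The resulting predictive test has size at most $2\delta$ on $\mathcal P_0$. It has power at least $1-\delta$ against every law with gain above $\Delta+3\epsilon$.*

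*Proof.* Combine Theorem 1 with Proposition 3.3. ∎

For fixed $\delta$ and $H\ge1$, the total sample size is $O(n^2H)$ at $\epsilon=n^{-1/2}$, and $O(n^2H\log 2n)$ at $\epsilon=1/n$. In particular, the infimum of attainable resolutions over all sample sizes is the same for predictive tests as for arbitrary tests.

The reduction also preserves computational efficiency.

**Proposition 3.7.** *Suppose $W$ takes $k$ values and $\nu_0$ is uniform. Training, and each evaluation of $\hat g$, take $\mathrm{poly}(n,k,1/\epsilon,\log(1/\delta))$ operations. Here an operation is an arithmetic or exponential evaluation, a random draw, a call to $T$, $f$ or $L$, or a minimization of expected loss under a given label distribution.*

*Proof.* At each test step, store the block, the index $I$ and the draws $W_j^r$. To compute $\nu(\cdot\mid z)$ at any $z$, replay the updates on a vector of $k$ probabilities. A test step takes $ks$ calls to $T$, whose other arguments are stored. A loss step takes one minimization and $O(k)$ further operations. There are at most $J+K$ updates, and the replay also produces the recorded baselines at $z$. Each training iteration needs these probability vectors at no more than $n(B+1)$ points. ∎

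### 3.5 Tests with power only inside a model

Many tests are only guaranteed power against alternatives that satisfy the modelling assumptions. When the design is known, this is enough.

We use Csiszár's projection theorem [8, Theorems 2.1 and 2.2]. Let $\mathcal M$ be a convex set of laws, closed in total variation, and suppose $D(Q\|R)<\infty$ for some $Q\in\mathcal M$. Then $D(\cdot\|R)$ has a unique minimizer $R^*$ on $\mathcal M$, and
$$D(P\|R)\ge D(P\|R^*)+D(R^*\|R)\qquad\text{for all }P\in\mathcal M.\tag{3}$$

**Theorem 2.** *Let $\mathcal M$ be a convex set of laws with a common, known design $\mu$. Let $T$ have resolution $\Delta$ on $\mathcal M$. For every $\epsilon\in(0,1]$ there is a learner using at most $Cn^2(H+\log(2/\delta))$ observations with the following property. For each $P\in\mathcal M$ with $\pi(P)\le1/3$ and $D(P\|\mu\nu_0)\le H$, its deficit is at most $\Delta+\epsilon$ with probability at least $1-\delta$.*

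*Proof.* Both $\Gamma$ and $\pi$ are continuous in total variation, so $T$ has resolution $\Delta$ on the closure of $\mathcal M$. We may therefore assume that $\mathcal M$ is closed. We may also assume that some $P$ as in the statement exists.

Modify Algorithm 1 in two ways. First, use the exact value $\pi(\mu\nu)$ in place of $\hat\pi(\nu)$, so that no pool is needed. Second, replace $\mu\nu$ by its projection onto $\mathcal M$, both initially and after every step. All multipliers are bounded away from zero, so (3) shows inductively that these projections exist. They depend universally measurably on the data, because relative entropy is jointly lower semicontinuous [2, Proposition 7.50].

Every loss step is now taken at a law in $\mathcal M$ with $\pi<2/3$, and hence with gain at most $\Delta$. Step 2 of the previous proof is unchanged. By (3), projections do not increase $D(P\|\mu\nu)$, so inequality (2) and its consequences still hold. ∎

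One may take $\mathcal M$ to be the convex hull of the null. The test then only has to detect dependence created by mixing null laws, that is, by a hidden common cause independent of $Z$. The predictive test obtained from it nevertheless has power against all laws of sufficient gain.

## 4. Testable null hypotheses

### 4.1 Covering a null by baselines

In this section all laws of $\mathcal P_0$ have the known design $\mu$ and satisfy $D(P\|\mu\nu_0)\le H$, where $H\ge1$. We regard baselines as elements of the separable space $L^1(\mu;\mathcal A)$. The next definition is analogous to the representation dimension of Beimel, Nissim and Stemmer [1].

**Definition 4.1.** The *baseline entropy* of $\mathcal P_0$ is
$$h(\Delta)=\inf_\Pi\ \sup_{P\in\mathcal P_0}\ \log\frac1{\Pi\{g:P\ell_g\le\Delta\}},$$
where $\Pi$ ranges over probability distributions on baselines.

**Theorem 3.** *Let $\epsilon\in(0,1]$.*

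1. *If a test on $n$ observations is valid on $\mathcal P_0$ and has resolution $\Delta$ on its convex hull, then $h(\Delta+\epsilon)\le Cn^2H^2$.*
2. *If $h(\Delta)<\infty$, a predictive test on at most $C(h(\Delta)+1)/\epsilon^2$ observations is valid on $\mathcal P_0$ and has resolution $\Delta+\epsilon$ on all laws.*

*Proof.* (1) Take the learner of Theorem 2 with $\delta=1/2$. It uses $N\le Cn^2H$ observations. Let $\Pi$ be the law of its output when the observations are drawn from $\mu\nu_0$.

Fix $P\in\mathcal P_0$, and consider the event $P\ell_{\hat g}\le\Delta+\epsilon$. Let $p\ge1/2$ be its probability on data from $P$, and $p_0$ its probability on data from $\mu\nu_0$. The data processing inequality gives
$$NH\ge p\log(1/p_0)-\log2.$$
Thus $\log(1/p_0)\le2NH+2\log2$.

(2) Write $h=h(\Delta)$, and choose $\Pi$ within $1$ of the infimum. Draw $\lceil3e^{h+1}\rceil$ baselines independently from $\Pi$. For each null law, this list contains a baseline of deficit at most $\Delta$ with probability at least $1-e^{-3}$.

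With $C(h+1)/\epsilon^2$ observations, Hoeffding's inequality and a union bound estimate all deficits on the list to within $\epsilon/6$, with probability at least $9/10$. The empirically best baseline then has deficit at most $\Delta+\epsilon/3$ with probability at least $5/6$. Apply Proposition 3.3 with accuracy $\epsilon/3$ and $\delta=1/6$. ∎

**Corollary 4.2.** *For $\Delta\ge0$, the following are equivalent.*

1. *For every $\epsilon>0$, some valid test has resolution $\Delta+\epsilon$ on the convex hull of $\mathcal P_0$.*
2. *For every $\epsilon>0$, some valid predictive test has resolution $\Delta+\epsilon$ on all laws.*
3. *For every $\epsilon>0$, $h(\Delta+\epsilon)<\infty$.*
4. *For every $\epsilon>0$, there is a finite set $\mathcal G$ of baselines with $\min_{g\in\mathcal G}P\ell_g\le\Delta+\epsilon$ for all $P\in\mathcal P_0$.*

*Proof.* Theorem 3 gives (1)⇒(3)⇒(2), and (2)⇒(1) is immediate. The uniform distribution on $\mathcal G$ gives (4)⇒(3).

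Assume (3). Choose $\Pi$ and $a>0$ such that every set $\{g:P\ell_g\le\Delta+\epsilon/2\}$ with $P\in\mathcal P_0$ has mass at least $a$. By separability, finitely many $L^1$-balls of any prescribed radius have total mass above $1-a$. Each of the sets meets one of these balls. The loss is Lipschitz, so for a small enough radius the centres satisfy (4). ∎

The learner in Theorem 3(2) selects from a finite list by validation, a procedure called multiplexing in [5]. With a suitable list, it handles every testable null of this section.

### 4.2 Short note: why neither regression needs to be learnable

Corollary 4.2 contains the two familiar routes to validity. If the conditional laws of $Y$ given $Z$ are totally bounded in average total variation, take the Bayes baselines of a finite net. If the law of $X$ given $Z$ is known, the single baseline $g(z)=\mathbb E[f(X,z)\mid Z=z]$ suffices, by convexity.

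The criterion is strictly more general than these two. Let $Z=(Z_1,Z_2)$ be uniform on the unit square, let $X,Y$ be binary, and use $L(a,y)=|a-y|$ on $\mathcal A=[0,1]$. Consider all conditionally independent laws with
$$P(X=1\mid Z)=\alpha(Z_1),\qquad P(Y=1\mid Z)=\beta(Z_2),$$
where $\alpha,\beta$ are arbitrary measurable functions into $[0,1]$. Neither regression can be learnt uniformly over this null.

Nevertheless, condition (4) holds with $\Delta=0$ for every predictor $f$. Approximate $f(0,\cdot)$ and $f(1,\cdot)$, each to within $\epsilon/2$ in $L^1$, by functions constant on the cells of a finite rectangular grid. This changes the expected loss by at most $\epsilon$. Conditionally on a cell, $X$ and $Y$ are independent. On that cell, one of the constants $0$ and $1$ therefore does at least as well as the approximating predictor. So the finitely many binary baselines that are constant on cells form the required set.

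## 5. The price of predictive testing

### 5.1 Optimality of the reduction

We now construct nulls under which two observations from the same stratum give evidence that $X$ is a function of $Z$, whereas learning this function takes many observations from each stratum.

**Theorem 4.** *Let $n\ge960$ and $d\ge12$. There are a predictor $f$ and a set $\mathcal P_0$ of conditionally independent laws, with a common known design and with $W$ taking values in a set of size $2^{d+1}$, such that the following hold for the misclassification loss.*

1. *A test on $n$ observations has size zero on $\mathcal P_0$ and resolution $1/10$ on all laws with that design.*
2. *Every learner using at most $n^2d/50000$ observations has, under some $P\in\mathcal P_0$, deficit above $1/5$ with probability greater than $1/3$.*

Here $H=(d+1)\log2$. With $\epsilon=1/10$ and $\delta=1/3$, Theorems 1 and 2 attain deficit at most $1/5$ from $Cn^2d$ observations. Their order $n^2H$ is therefore optimal.

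*Proof.* Put $m=\lfloor n^2/480\rfloor\ge n^2/500$. Let $Z=(S,V)$ be uniform on $\{1,\dots,m\}\times\mathbb F_2^d$, and call $S$ the stratum. Let $X\in\mathbb F_2^d$ and $Y\in\{0,1\}$. Use $L(a,y)=|a-y|$ on $[0,1]$, and let $f(x,z)=e^\top x$ be the first bit of $x$, where $e$ is the first unit vector.

The null consists of the laws
$$X=A_SV,\qquad Y=e^\top X,$$
where $A_1,\dots,A_m$ are symmetric $d\times d$ matrices over $\mathbb F_2$. Both variables are functions of $Z$, so they are conditionally independent.

(1) Say that observations $i$ and $j$ *conflict* if $S_i=S_j$ and $V_i^\top X_j\ne V_j^\top X_i$. The test rejects if any pair conflicts. By symmetry of the matrices, this never happens under the null.

Let $Q$ be any law with the given design. Let $q_c(v,x)$ be the mass function of $(V,X)$ in stratum $c$, and let $p_c$ be the probability that two independent draws from that stratum conflict. The matrix with entries $(-1)^{v^\top x'+v'^\top x}$, with rows indexed by $(v,x)$ and columns by $(v',x')$, has orthogonal rows of length $2^d$. Its operator norm is therefore $2^d$, as in Lindsey's lemma. Consequently,
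$$1-2p_c=\sum_{v,x,v',x'}q_c(v,x)\,q_c(v',x')\,(-1)^{v^\top x'+v'^\top x}\le2^d\sum_{v,x}q_c(v,x)^2\le2^{-d}\sum_v\max_xq_c(x\mid v).$$
Let $x^*(z)$ be a conditional mode of $X$, and put $\bar p=m^{-1}\sum_cp_c$. Averaging the last display over strata gives $Q(X\ne x^*(Z))\le2\bar p$. The baseline $e^\top x^*(Z)$ agrees with $f$ whenever $X=x^*(Z)$, so
$$\Gamma(Q)\le2\bar p.\tag{4}$$

Suppose $\Gamma(Q)>1/10$, and let $R$ count the conflicting pairs. Then
$$\lambda:=\mathbb ER=\binom n2\frac{\bar p}m\ge\frac{n^2}{80m}.$$
Disjoint pairs are independent. Two pairs sharing one observation both conflict with probability at most $\bar p/m^2$, since the third observation must fall in the same stratum. Hence $\operatorname{Var}R\le\lambda(1+2n/m)$. Chebyshev's inequality gives
$$\Pr(R=0)\le\frac{1+2n/m}\lambda\le\frac{80m}{n^2}+\frac{160}n\le\frac13.$$

(2) Draw the symmetric matrices independently and uniformly, and give the learner $N\le md/100$ observations. Take a fresh point $(S,V)$. Let $N_S$ be the number of training observations in its stratum, and let $U$ be the span of their vectors $V_i$.

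Markov's inequality gives $\Pr(N_S>d/2)\le1/50$. Given $N_S$, every non-empty sum of these training vectors is uniform, so $e\in U$ has probability at most $2^{N_S-d}$. The same bound holds for $V\in U$. Thus
$$\Pr(e\in U\text{ or }V\in U)\le\frac1{50}+2\cdot2^{-d/2}\le\frac1{50}+\frac1{32}.$$

Outside this event, $e$ and $V$ are non-zero in $\mathbb F_2^d/U$. Their images there are equal or linearly independent. In either case there is a vector $\phi$ orthogonal to $U$ with $\phi^\top e=\phi^\top V=1$.

Adding $\phi\phi^\top$ to $A_S$ preserves its distribution and all training observations, but flips the fresh label $e^\top A_SV$. That label is therefore a fair coin given the training data and the fresh $Z$. Every prediction then has conditional expected loss $1/2$.

The predictor $f$ has zero loss under the null. So the learner's expected deficit is at least $\frac12(1-\frac1{50}-\frac1{32})>0.47$. Since the deficit is at most $1$, it exceeds $1/5$ with probability at least $(0.47-0.2)/0.8>1/3$. The same holds for some fixed choice of the matrices. ∎

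### 5.2 Unbounded relative entropy

The same construction shows that the bound on $H$ cannot be dropped, even for a qualitative statement.

**Corollary 5.1.** *There is a conditional independence null, with known design, countably valued $X$ and binary $Y$, on which tests of size zero attain resolution $O(1/n)$ on all laws with that design. Yet no learner, at any sample size, attains deficit at most $1/5$ with probability at least $2/3$ uniformly over this null.*

*Proof.* Use one stratum. Let $V$ be an infinite sequence of fair bits, and let $X$ range over finitely supported binary sequences. Take the union over $d$ of the nulls above, with the matrix acting on the first $d$ bits.

If $X$ is supported on the first $d$ coordinates under $Q$, then (4) holds, using a baseline that reads only the first $d$ bits of $V$. Every law with the given design is a total variation limit of such laws, so (4) holds in general. Checking $\lfloor n/2\rfloor$ disjoint pairs therefore has power at least $1-(1-\Delta/2)^{\lfloor n/2\rfloor}$ when the gain exceeds $\Delta$.

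For a learner with $N$ observations, apply the argument for Theorem 4(2) with $m=1$ and $d\ge\max(12,100N)$. ∎

## 6. Discussion

For nulls of bounded relative entropy, the results answer the two questions of the introduction.

- **Model comparison is universal.** If any valid test detects all effects of a given predictive size, so does a held-out comparison with a learnt baseline, up to an arbitrarily small slack.
- **A margin corrects for the learnt baseline.** For the baseline of Algorithm 1, the resolution of the original test plus that slack is a sufficient margin.
- **The worst-case price is quadratic.** The training size is of order $n^2H$. Unrestricted tests can exploit relations between pairs of observations, and in Theorem 4 this saves a factor of order $nH$.

There are limits to what has been shown. The comparison concerns dependence that the chosen predictor reveals, and we do not address how to find a good predictor. The results give no guarantee for an arbitrary off-the-shelf baseline learner. Theorem 2 and Section 4 assume a known design. Finally, Algorithm 1 has large constants and a running time polynomial in the number of values of $(X,Y)$, so it is a reduction rather than a practical procedure.
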